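# Tight Memory Bounds for One-Pass Minimax Estimation of Missing Mass

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much must be remembered about $n$ independent draws in order to estimate the probability that the next draw is new? With the whole sample available, the minimax mean squared error (MSE) is asymptotically $0.608\ldots/n$ over all discrete distributions and $0.570\ldots/n$ over uniform ones. We consider estimators that read the sample once, keep $S$ bits between draws, and have free access to a random seed. Uniformly in $S\ge1$, we prove the following.**

1) **Their minimax MSE over all discrete distributions is**
$$\frac{0.608\ldots}{n}+\Theta\left(\frac1S\,2^{-S/(0.672\ldots n)}\right)+o\left(\frac1n\right).$$
2) **Their minimax MSE over uniform distributions with unknown support is**
$$\frac{0.570\ldots}{n}+\Theta\left(\frac1S\,2^{-S/(0.687\ldots n)}\right)+o\left(\frac1n\right).$$

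**In both classes the rate $1/n$ requires linear memory, and the optimal constant is attainable exactly when $S/n\to\infty$. The main tool is a lower bound for counting the distinct symbols, or the singletons, of a uniform sample when the allowed error is a small multiple of $\sqrt n$.**

## I. Introduction

The missing mass of a sample is the total probability of the symbols it does not contain. Its best estimators look inexpensive. The Good-Turing estimator needs only the number of symbols seen once, and for a uniform distribution the number of distinct symbols is enough. Either number fits in about $\log n$ bits. Updating it, however, requires recognizing whether the current symbol has occurred before. We ask whether some other estimator can give the same guarantee while remembering less.

### A. Problem Set Up

Let $X_1^n=X_1,\ldots,X_n$ be independent draws from an unknown distribution $p$ on $\mathbb N$. The missing mass, and the MSE of an estimator $M$, are

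$$M_0\stackrel{\text{def}}{=}\sum_i p_i\,\mathbb I\{i\text{ is absent from }X_1^n\},\qquad R(M,p)\stackrel{\text{def}}{=}\mathbb E\left[(M-M_0)^2\right].$$

For a class $\mathcal P$, put $R(M,\mathcal P)=\sup_{p\in\mathcal P}R(M,p)$ and $R^*(\mathcal P)=\inf_MR(M,\mathcal P)$. We consider the class $\Delta$ of all distributions on $\mathbb N$ and the class $\mathcal U$ of uniform distributions on finite subsets of $\mathbb N$.

An *$S$-bit estimator* starts from a fixed state $W_0$, computes

$$W_t=f_t(W_{t-1},X_t,\omega)\in\{0,1\}^S,\qquad t=1,\ldots,n,$$

and outputs a function of $(W_n,\omega)$. The seed $\omega$ is independent of the sample. The maps $f_t$ are arbitrary and may depend on $n$. Only the state is charged, as in the random oracle model of streaming, and our upper bounds use the seed as a fully random hash function. We study

$$R_S^*(\mathcal P)\stackrel{\text{def}}{=}\inf\{R(M,\mathcal P):M\text{ is an }S\text{-bit estimator with values in }[0,1]\}.$$

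## II. Known Results and Our Contributions

Rajaraman, Thangaraj, and Suresh [2] posed the problem of finding the constant in $R^*(\Delta)=\Theta(1/n)$. Acharya, Bao, Kang, and Sun [1] found the worst-case MSE of the Good-Turing estimator [4] and the minimax MSE of $\mathcal U$. The two constants are the maxima over $x>0$ of

$$f_\Delta(x)=(1+x)e^{-x}-e^{-2x},\qquad f_{\mathcal U}(x)=\frac{x(1-e^{-x})^2}{e^x-1-x}.$$

Yi and You [3] recently proved that Good-Turing is minimax over $\Delta$ to first order. Zhang [5] had earlier shown its efficiency in Poisson mixtures. Writing $\alpha_{\mathcal P}=\max f_{\mathcal P}$, we therefore have

$$R^*(\mathcal P)=\frac{\alpha_{\mathcal P}}n+o\left(\frac1n\right),\qquad\mathcal P\in\{\Delta,\mathcal U\}.\tag{1}$$

### A. Why ask about memory?

By (1), neither constant in [1] can be lowered. The resources needed to attain them might still be reduced, and the streaming results we know of do not decide this.

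Distinct symbols and singletons can be counted to within $\epsilon n$ using $O(\epsilon^{-2})$ bits plus a logarithmic term [7], improving on [6]. Lower bounds of order $\epsilon^{-2}$ appear in [7]–[9], and leading constants for a class of sketches are studied in [11]. These lower bounds stop at order $n$ bits, whereas the constants in (1) are sensitive to counting errors that are small multiples of $\sqrt n$. The closest result in that range is the $\Omega(\epsilon^{-2}\log(1/\delta))$ bound of Jayram and Woodruff [10] for failure probability $\delta$. It concerns adversarial streams and has an unspecified constant.

Moreover, an estimator of $M_0$ sees independent draws and is not required to count anything. Memory bounds under independent sampling are known for other tasks, including collision probability [12] and uniformity testing [13].

### B. Results

Let $\mu(x)=(1-e^{-x})/x$, with $\mu(0)=1$. A sample from a uniform distribution on $k$ symbols contains about $n\mu(n/k)$ distinct symbols. Let $x_{\mathcal P}$ be the maximizer of $f_{\mathcal P}$, and put $\mu_{\mathcal P}=\mu(x_{\mathcal P})$.

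| $\mathcal P$ | $\alpha_{\mathcal P}$ | $x_{\mathcal P}$ | $\mu_{\mathcal P}$ |
|---|---|---|---|
| $\Delta$ | $0.608\ldots$ | $0.852\ldots$ | $0.672\ldots$ |
| $\mathcal U$ | $0.570\ldots$ | $0.801\ldots$ | $0.687\ldots$ |

**Theorem 1.** *There are absolute constants $c,C>0$ and a sequence $\epsilon_n\to0$ such that, for $\mathcal P\in\{\Delta,\mathcal U\}$ and all $n,S\ge1$,*

$$\frac{\alpha_{\mathcal P}-\epsilon_n}{n}+\frac cS\,2^{-S/(\mu_{\mathcal P}n)}\;\le\;R_S^*(\mathcal P)\;\le\;\frac{\alpha_{\mathcal P}+\epsilon_n}{n}+\frac CS\,2^{-S/(\mu_{\mathcal P}n)}.$$

Thus $R_S^*(\mathcal P)=O(1/n)$ if and only if $S=\Omega(n)$, and $nR_S^*(\mathcal P)\to\alpha_{\mathcal P}$ if and only if $S/n\to\infty$. For small $\delta>0$, the number of bits per draw needed for a limiting constant of at most $\alpha_{\mathcal P}+\delta$ is

$$\mu_{\mathcal P}\left(\log_2\frac1\delta-\log_2\log_2\frac1\delta\right)+O(1).$$

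The lower bound rests on a result about counting. Let $m$ be the number of distinct symbols in $X_1^n$, let $\Phi_j$ be the number that occur exactly $j$ times, and write $[K]=\{1,\ldots,K\}$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\beta\ge4$, let $n$ be sufficiently large in terms of $\beta$, and let $n\le k\le2n$. Let $F$ be $m$ or $\Phi_1$. For every real-valued estimator $\hat F$ with at most $\beta n$ bits, there is a uniform distribution on a $k$-subset of $[n^2]$ under which*

$$\mathbb E\left[(\hat F-F)^2\right]\ge\frac{cn}{\beta}\,2^{-\beta/\mu(n/k)}.$$

The exponent is the number of bits available per distinct symbol, as in the classical bound for approximate membership [14]. It applies here even though the estimator only reports a total.

The sketch in Section V builds on linear counting [15], its extension to singletons [16], and online inverse-probability counting [17], [18]. We lower its resolution as the stream proceeds, which gains a factor $1/\beta$. Section VI proves Theorem 2 by measuring what the memory knows about the sample inside a nested sequence of alphabets. Section VII shows that every nearly minimax estimator yields an accurate counter.

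## III. Preliminaries and the Estimators

Logarithms and entropies are in base two unless written $\ln$. The letters $c,C$ denote positive absolute constants that may change. Whenever $\beta$ appears, it is fixed as $n\to\infty$, and $o(\cdot)$ terms may depend on it.

Changing one draw changes $m$ by at most one. Hence $\operatorname{Var}(m)\le n/4$, and McDiarmid's inequality gives

$$\Pr(|m-\mathbb Em|\ge s)\le2e^{-2s^2/n},\qquad\|m-\mathbb Em\|_4=O(\sqrt n).\tag{2}$$

We also use, for $q\in[0,1]$,

$$0\le e^{-nq}-(1-q)^n\le\tfrac e2\,nq^2e^{-nq}\le\tfrac q2.\tag{3}$$

**Definition 1.** Define $\psi$ on $[0,1]$ by $\psi(\mu(x))=e^{-x}$ and $\psi(0)=0$. The Good-Turing estimator and the maximum likelihood estimator analyzed in [1] are

$$M^\Delta\stackrel{\text{def}}{=}\Phi_1/n,\qquad M^{\mathcal U}\stackrel{\text{def}}{=}\psi(m/n).$$

Put $\zeta(x)=(e^x-1-x)/x^2$. Then $\mu'=-e^{-x}\zeta$, so $\psi'(\mu(x))=1/\zeta(x)\le2$ and $\psi''(\mu(x))=e^x\zeta'(x)/\zeta(x)^3$, which is also bounded. We extend $\psi$ to $\mathbb R$ with bounded first and second derivatives.

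For a uniform distribution on $k$ symbols, set $x=n/k$. Then $M_0=1-xm/n$, and $|\mathbb Em-n\mu(x)|\le\frac e2xe^{-x}$ by (3). Taylor's theorem and (2) give, uniformly in $k$,

$$\left\|M^{\mathcal U}-M_0-\left(x+\frac1{\zeta(x)}\right)\frac{m-\mathbb Em}{n}\right\|_2=O\left(\frac1n\right).\tag{4}$$

We need to know which distributions are close to worst for these estimators. Define

$$d_{\mathcal P}(p)^2\stackrel{\text{def}}{=}\sum_ip_i\left(e^{-np_i}-e^{-x_{\mathcal P}}\right)^2.$$

**Lemma 1.** *Uniformly over $p\in\mathcal P$,*
$$nR(M^{\mathcal P},p)\le\alpha_{\mathcal P}-c\,d_{\mathcal P}(p)^2+o(1).$$
*Along any sequence in $\mathcal P$ with $d_{\mathcal P}(p)\to0$, we have $nR(M^{\mathcal P},p)\to\alpha_{\mathcal P}$.*

*Proof.* For $\Delta$, let $Y=e^{-np_X}$ with $X\sim p$, and let $\theta=\mathbb EY$. By [2], uniformly in $p$,
$$nR(M^\Delta,p)=\mathbb E\left[\frac{2\Phi_2}n+\frac{\Phi_1}n\left(1-\frac{\Phi_1}n\right)\right]+o(1).$$
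Using $\operatorname{Var}(\Phi_1)=O(n)$ and the exponential approximation of [1, Section IV], this becomes
$$nR(M^\Delta,p)=\mathbb E[-Y\ln Y]+\theta(1-\theta)+o(1).$$
The second claim follows by continuity.

Since $(-y\ln y)''\le-1$ on $(0,1]$, the main term is at most $\phi(\theta)-\operatorname{Var}(Y)/2$, where $\phi(y)=y(1-y-\ln y)=f_\Delta(-\ln y)$. Since $\phi''\le-3$, we have $\phi(\theta)\le\alpha_\Delta-\frac32(\theta-e^{-x_\Delta})^2$. This proves the first claim.

For $\mathcal U$, the occupancy variance formula [1, Lemma 1] gives $\operatorname{Var}(m)/n=xe^{-2x}\zeta(x)+o(1)$ on compact ranges of $x=n/k$ in $(0,\infty)$. Outside such ranges we use $\operatorname{Var}(m)\le nx$, from the Efron-Stein inequality, and $\operatorname{Var}(m)\le ke^{-x}$, from negative correlation. Together with (4), these show that $nR(M^{\mathcal U},p)=f_{\mathcal U}(x)+o(1)$ uniformly in $k$.

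The function $f_{\mathcal U}$ vanishes at $0$ and $\infty$, so it remains to show that its maximum is unique and nondegenerate. We have
$$x\,(\ln f_{\mathcal U})'(x)=1+\frac{2x}{e^x-1}-\left(x+\frac1{\zeta(x)}\right).$$
The second term is decreasing. Comparing coefficients using $\zeta(x)=\sum_{j\ge0}x^j/(j+2)!$ gives $\zeta'<\zeta^2$. The right side therefore has a strictly negative derivative. □

**Definition 2.** Let the seed supply independent uniform hash values $\omega_u\in[0,1)$ for $u\in\mathbb N$. Split $[0,1)$ into $K$ equal cells. The *$K$-table* of a sequence records how many of its terms hash to each cell, with every count capped at $2$.

If $K'$ divides $K$, the $K$-table determines the $K'$-table. For $K=2^jn$, the number of tables with at most $r$ nonempty cells is at most

$$\sum_{i\le r}\binom Ki2^i\le2^{jr}\sum_{i\ge0}\frac{(2n)^i}{i!}\le2^{jr+3n}.\tag{5}$$

## IV. Performance with Sublinear Memory

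**Lemma 2.** *For $n\ge4$ and $S\ge1$,*
$$\frac cS-\frac1n\le R_S^*(\mathcal U)\le R_S^*(\Delta)\le C\left(\frac1S+\frac1n\right).$$

The upper bound uses the ratio estimator of [16]. The lower bound follows the draw-by-draw information argument of [13], with a sub-Gaussian estimate of the kind used in [19].

*Proof of the upper bound.* We may assume $S\ge2$. Keep the first $b=\min\{\lfloor S/2\rfloor,n\}$ cells of the $(n+1)$-table. Let $N_0$ and $N_1$ count the kept cells with entries $0$ and $1$. For a fixed sample,
$$\mathbb EN_0=b\left(\frac n{n+1}\right)^m\ge\frac be,\qquad\mathbb EN_1=\frac{\Phi_1}n\,\mathbb EN_0.$$
Resampling one hash value affects only its old and new cells, and each is kept with probability $b/(n+1)$. The Efron-Stein inequality gives $\operatorname{Var}(N_i)\le2b$.

Output $T=\min\{1,N_1/\max(N_0,b/e)\}$. Then
$$|T-\Phi_1/n|\le\frac eb\left(|N_0-\mathbb EN_0|+|N_1-\mathbb EN_1|\right).$$
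Thus $\mathbb E(T-M^\Delta)^2\le C/b$, and Lemma 1 finishes the bound.

*Proof of the lower bound.* We may assume $S\le n$. Let $\ell=\lfloor n/(2\sqrt S)\rfloor$. Under $P_0$, the draws are uniform on $[2n]$. Under $P_1$, we delete a uniformly random $\ell$-subset of $[2n]$ and draw uniformly from the rest. We bound the sum of the two risks for each fixed seed.

Let $U$ be the set of symbols of $[2n]$ unseen at time $t$, and let $\xi_i=\mathbb I\{i\in U\}/|U|-1/(2n)$. Given $X_1^t$, the deleted set is a uniform $\ell$-subset of $U$. Hence
$$P_1(X_{t+1}=i\mid X_1^t)-\frac1{2n}=-\frac{\ell}{2n-\ell}\,\xi_i.\tag{6}$$

Given its size, which is at least $n$, the set $U$ is uniform, so its indicators are negatively associated [21]. Apply Hoeffding's lemma separately to the positive and negative parts of a vector $v$, and combine by Cauchy-Schwarz. This gives
$$\mathbb E_1e^{\langle v,\xi\rangle}\le e^{\|v\|^2/(4n^2)}.$$
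For a state $w$, put $a_w=\mathbb E_1[\xi\mid W_t=w]$. Taking $v=2n^2a_w$ and using Jensen's inequality on the event $W_t=w$ yields $n^2\|a_w\|^2\le-\ln P_1(W_t=w)$. Therefore $\mathbb E_1\|a_{W_t}\|^2\le S\ln2/n^2$.

Let $D_t$ be the relative entropy, in nats, of the law of $W_t$ under $P_1$ with respect to its law under $P_0$. By data processing, the chain rule, the $\chi^2$ bound on relative entropy, and (6),
$$D_{t+1}-D_t\le2n\left(\frac\ell n\right)^2\mathbb E_1\|a_{W_t}\|^2.$$
Thus $D_n\le(\ln2)/2$. By Pinsker's inequality, the two laws of $W_n$ are within total variation distance $1/2$.

The expected missing mass for support size $k$ is $(1-1/k)^n$. Its derivative is at least $1/(4en)$ on $[n,2n]$, so the two means $e_0,e_1$ differ by at least $c/\sqrt S$. Every output $T$ consequently satisfies
$$\mathbb E_0(T-e_0)^2+\mathbb E_1(T-e_1)^2\ge\tfrac14(e_0-e_1)^2\ge c/S.$$
Finally, $\mathbb E_i(T-M_0)^2\ge\frac12\mathbb E_i(T-e_i)^2-\operatorname{Var}_i(M_0)$ and $\operatorname{Var}_i(M_0)\le1/(4n)$. □

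## V. Upper Bound on $R_S^*(\mathcal P)$

Write $\Lambda(\beta)=\beta^{-1}2^{-\beta/\mu_{\mathcal P}}$.

**Proposition 1.** *There is an absolute constant $\beta_0$ such that, for every $\beta\ge\beta_0$,*
$$\limsup_{n\to\infty}nR^*_{\lfloor\beta n\rfloor}(\mathcal P)\le\alpha_{\mathcal P}+C\Lambda(\beta).$$

We first analyze counting without a memory limit. A *schedule* is a sequence of integers $K_1\ge\cdots\ge K_n\ge4n$ in which each term divides the preceding one. Put $\sigma=\sum_t1/K_t\le1/4$.

At time $t$, consult the $K_t$-table of $X_1^{t-1}$. Let $O_t$ be the entry in the cell of $X_t$, and let $\pi_0,\pi_1$ be the current fractions of cells with entries $0,1$. Note that $\pi_0\ge3/4$. Define

$$I_t=\frac{\mathbb I\{O_t=0\}}{\pi_0},\qquad I_t'=\frac{\mathbb I\{O_t=1\}}{\pi_0}-\frac{\pi_1\,\mathbb I\{O_t=0\}}{\pi_0^2},$$

$$\hat m=\sum_tI_t,\qquad\hat\Phi_1=\sum_t(I_t-I_t').$$

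**Lemma 3.** *For every fixed sample, $\hat m$ and $\hat\Phi_1$ estimate $m$ and $\Phi_1$ with bias at most $C\sigma$ in absolute value and variance at most $Cn\sigma$.*

*Proof.* Fix $t$ and condition on the hash values of all symbols other than $X_t$. Removing earlier copies of $X_t$ from the table changes $\pi_0,\pi_1$ by at most $1/K_t$. If these modified fractions are used, the conditional means of $I_t$ and $I_t'$ are exactly the indicators that $X_t$ has occurred zero times and once before. The first indicator is the increment of $m$, and their difference is the increment of $\Phi_1$. Summing over $t$ bounds the bias.

For the variance, resample the hash value of one symbol $u$. The fractions at time $t$ move by at most $2/K_t$, which changes either sum by at most $C\sigma$. The entry $O_t$ can change in two ways.

1) **Case 1: $X_t=u$.** This must be one of the first two occurrences of $u$, and another symbol must share its old or new cell. For a given $t$, the probability is at most $2n/K_t$.

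2) **Case 2: $X_t\ne u$.** The cell of $X_t$ must contain the old or new hash value of $u$, which has probability at most $2/K_t$. It must also hold at most one earlier term different from $u$. The cells containing a given point grow with time, so at most two times qualify for each of the two hash values.

Hence at most six of the $O_t$ change, and the probability that any does is at most $2\sigma+2n\sum_{t:X_t=u}1/K_t$. All increments are bounded. Summing over the at most $n$ symbols in the sample, the Efron-Stein inequality gives variance at most $C(n\sigma^2+n\sigma)$. □

Let $T$ be $\hat\Phi_1/n$ for $\Delta$, or $\psi(\hat m/n)$ for $\mathcal U$. We round increments to multiples of $n^{-2}$, so the running sum takes $O(\log n)$ bits. Given the sample, $T-M^{\mathcal P}$ has mean $O(1/n)$ and second moment at most $C\sigma/n+O(n^{-2})$. Therefore, uniformly in $p\in\mathcal P$,

$$n\,\mathbb E(T-M^{\mathcal P})^2\le C\sigma+o(1),\qquad nR(T,p)\le nR(M^{\mathcal P},p)+C\sigma+o(1).\tag{7}$$

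We then clip $T$ to $[0,1]$, which preserves both bounds.

*Proof of Proposition 1.* Take $\beta$ large, and write $\bar\mu=\mu_{\mathcal P}$ and $s_t=1-t/n$. We use a fine schedule and a coarse one:

$$K_t=2^{j_t}n\quad\text{with}\quad j_t=\left\lfloor\frac\beta{\bar\mu}-10+\frac{\beta s_t}2\right\rfloor,\qquad\qquad K_t'=2^{\lfloor\beta\rfloor-4}n.$$

Summing a geometric series gives $\sigma\le C\Lambda(\beta)$ for the fine schedule. The coarse schedule has $\sigma\le C2^{-\beta}$. Let $T_f$ and $T_c$ be the corresponding estimators.

Store the fine table and both running sums. This suffices because the fine table determines the coarse one. If, at some time $t$, the fine table would have more than
$$r_t=n(\bar\mu+1/\beta-0.4s_t)$$
nonempty cells, switch permanently to the coarse table. Output $T_c$ if a switch occurred and $T_f$ otherwise.

Since $0.67<\bar\mu<0.69$, the product $(\beta/\bar\mu-10+\beta s/2)(\bar\mu+1/\beta-0.4s)$ decreases on $0\le s\le1$ for large $\beta$. At $s=0$ it is at most $\beta-5$. By (5), either table fits in $(\beta-1)n$ bits, which leaves room for the sums and a flag.

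1) **Case 1: $d_{\mathcal P}(p)\le\beta^{-2}$.** The function $y\mapsto\mu(-\ln y)$ is bounded and is differentiable at $y_*=e^{-x_{\mathcal P}}>0.42$. Hence $|\mu(-\ln y)-\bar\mu|\le C|y-y_*|$. By (3), for large $\beta$ and $n$,
$$\mathbb Em\le n\sum_ip_i\mu(np_i)+1\le n\left(\bar\mu+\frac1{2\beta}\right),\qquad\sum_ip_i(1-p_i)^n\ge0.4.$$
Each draw is therefore new with probability at least $0.4$. It follows that $X_1^t$ has at most $r_t-n/(2\beta)$ distinct symbols in expectation. By (2) and a union bound, a switch has probability $o(1/n)$. By (7) and Lemma 1, $n$ times the risk is at most $\alpha_{\mathcal P}+C\Lambda(\beta)+o(1)$.

2) **Case 2: $d_{\mathcal P}(p)>\beta^{-2}$.** The squared distance of the output from $M^{\mathcal P}$ is at most $(T_f-M^{\mathcal P})^2+(T_c-M^{\mathcal P})^2$. By (7), Lemma 1, and Cauchy-Schwarz, $n$ times the risk is at most
$$\alpha_{\mathcal P}-c\beta^{-4}+C2^{-\beta/2}+o(1).$$
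For large $\beta$, this is at most $\alpha_{\mathcal P}+o(1)$. □

## VI. Lower Bound for Counting

We now prove Theorem 2. Write $\mu=\mu(n/k)\ge1-1/e$, and set

$$h=\lfloor n/\beta\rfloor,\qquad J=\left\lceil\frac{\beta+20}{\mu-1/\beta}\right\rceil\le\frac\beta\mu+58.$$

Choose a uniformly random chain of sets
$$\Sigma\subset\Omega_3\subset\Omega_4\subset\cdots\subset\Omega_J=[2^Jn],\qquad|\Sigma|=k,\quad|\Omega_j|=2^jn,$$
and draw the sample uniformly from $\Sigma$. For large $n$, we have $\Omega_J\subset[n^2]$. Fix any value of the seed and let $V=\mathbb E(\hat F-F)^2$. It suffices to prove

$$V>\frac h{24\cdot2^J}.\tag{8}$$

Split the sample into $Y=X_1^{n-h}$ and $Z=X_{n-h+1}^n$. Let $A,B$ be their sets of symbols, with sizes $a,b$. Put $W=W_{n-h}$, so that $\hat F$ is a function of $(W,Z)$. Finally, let
$$Q=(W,\,Z,\,A\cap B,\,a).$$

The first lemma turns an accurate count into an approximate reconstruction of $A$ inside each alphabet.

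**Lemma 4.** *For each $4\le j\le J$, a set $A'$ of size at most $n$ can be generated from $(Q,\Omega_j)$ and independent randomness so that*
$$\rho_j\stackrel{\text{def}}{=}\frac1n\,\mathbb E\,|(A\triangle A')\setminus B|\le\frac{12\cdot2^jV}{h}+o(1).$$
*The $o(1)$ term is uniform over $k$ and the estimator.*

*Proof.* Write $K=2^jn$. Given $\Omega_j$, the probability of a sequence in $\Omega_j^n$ with $m$ distinct symbols is proportional to $\binom{K-m}{K-k}$.

The two parts of the sample are dependent through their common support. As in information complexity arguments [20], we remove this dependence by conditioning on an auxiliary variable. Since $m=a+b-|A\cap B|$, Vandermonde's identity gives

$$\binom{K-m}{K-k}=\sum_{D\subseteq A\cap B}\binom{K-a-b}{K-k-|D|}.$$

Draw $D\subseteq A\cap B$ with probability proportional to its summand. This uses only $Q$. Given $\Omega_j$, the joint probability of $(Y,Z,D)$ is proportional to
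$$\binom{K-a-b}{K-k-|D|}\,\mathbb I\{D\subseteq A\}\,\mathbb I\{D\subseteq B\}.$$
Thus $Y$ and $Z$ are independent given $(\Omega_j,a,b,D)$. Under this conditioning, $Z$ is uniform among the sequences over $\Omega_j$ whose $b$ distinct symbols include $D$.

Let $B_1$ be the set of symbols outside $D$ that occur exactly once in $Z$, and put $b_1=|B_1|$. Let $\Gamma$ consist of $(\Omega_j,a,b,D)$ together with a copy of $Z$ in which the symbols of $B_1$ are replaced by blanks. The state $W$ is a function of $Y$. Hence, given $(\Gamma,W)$, the sequences $Y,Z$ remain independent, and $B_1$ is a uniform $b_1$-subset of
$$\Omega'=\Omega_j\setminus(B\setminus B_1).$$

Draw a fresh $Y'$ from the conditional law of $Y$ given $(\Gamma,W)$, and let $A'$ be its set of symbols. Given $(\Gamma,W,Z)$, the sequences $Y,Y'$ are independent and identically distributed, while $\hat F$ is fixed. Therefore

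$$\mathbb E\left(F(Y,Z)-F(Y',Z)\right)^2=2\,\mathbb E\operatorname{Var}(F\mid\Gamma,W,Z)\le2V.\tag{9}$$

Filling a blank with $u\in\Omega'$ changes $F$ by $1$ if $u\notin A$, and by $0$ or $-1$ if $u\in A$. This change depends only on the multiplicity of $u$ in $Y$. Given $(\Gamma,W,Y,Y')$, the difference in (9) is thus a constant plus $\sum_{u\in B_1}v(u)$, for a function $v$ on $\Omega'$ that vanishes outside $A\cup A'$ and satisfies $|v|\ge1$ on $(A\triangle A')\cap\Omega'$.

Put $N=|\Omega'|$, so that $7n\le N\le K$. Since $v$ has at most $2n$ nonzero entries, Cauchy-Schwarz gives $(\sum v)^2\le2n\sum v^2$. The variance of the sum, under sampling without replacement, is
$$\frac{b_1(N-b_1)}{N(N-1)}\left(\sum v^2-\frac{(\sum v)^2}N\right)\ge\frac67\cdot\frac57\cdot\frac{b_1}K\sum v^2\ge\frac{b_1}{2K}\sum v^2.$$
For every value of $B_1$, we have $\sum v^2\ge|(A\triangle A')\setminus B|$. Hence (9) gives
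$$\mathbb E\left[b_1\,|(A\triangle A')\setminus B|\right]\le4KV.$$

The set $B_1$ contains every symbol of $Z$ that occurs only once in the whole sample. The number of such symbols has mean $h(1-1/k)^{n-1}\ge h/e$ and, by bounded differences, variance $O(n)$. Thus $\Pr(b_1<h/3)=o(1)$. Since $|A\triangle A'|\le2n$, the lemma follows. □

Define $H_j=H(A\mid Q,\Omega_j)$. When $A$ can be reconstructed well inside $\Omega_j$, halving that alphabet reveals little more about it.

**Lemma 5.** *For $4\le j\le J$, we have $H_j-H_{j-1}\le n\left(2\sqrt{\rho_j}+2\rho_j\right)$.*

*Proof.* Take $A'$ from Lemma 4. Put $L=|(A\triangle A')\setminus B|$ and $A^\circ=(A\cap A')\setminus B$. Given $(Q,\Omega_j)$, the set $A'$ is independent of the sample and the chain. Consequently,

$$\begin{aligned}H_j-H_{j-1}&\le I(A;\Omega_{j-1}\mid Q,\Omega_j)\\&=I(A;\Omega_{j-1}\mid Q,\Omega_j,A')\\&\le H(A^\circ\mid Q,A')+I(A;\Omega_{j-1}\mid Q,\Omega_j,A',A^\circ).\end{aligned}$$

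To specify $A^\circ$, list $A'\setminus B$ in increasing order and mark the elements absent from $A$. After padding, this is a binary string of length $n$ with expected weight at most $\rho_jn$. A Bernoulli($q$) variable has entropy at most $2\sqrt q$. Subadditivity and concavity bound the first term by $2n\sqrt{\rho_j}$.

For the second term, let $K=2^jn$ and $m^\circ=|A^\circ\cup B|$. Then $0\le m-m^\circ\le L$. Under the stated conditioning, $\Omega_{j-1}$ is a $(K/2)$-subset of $\Omega_j$ containing $A^\circ\cup B$. When $A$ is also given, it is uniform among those containing $A\cup B$. The mutual information is therefore at most

$$\mathbb E\log\frac{\binom{K-m^\circ}{K/2-m^\circ}}{\binom{K-m}{K/2-m}}=\mathbb E\sum_{i=m^\circ}^{m-1}\log\frac{K-i}{K/2-i}\le2\,\mathbb EL=2\rho_jn.\qquad\square$$

*Proof of Theorem 2.* Since $A\subseteq\Omega_3$, we have $H_3\le8n$.

At the other end of the chain, $\Omega_J$ is deterministic. Given $(Z,A\cap B,a)$, symmetry makes $A\setminus B$ a uniform $(m-b)$-subset of $\Omega_J\setminus B$. Conditioning on $W$ removes at most $\beta n$ bits of entropy. Using $b\le n/\beta$ and $\mathbb Em\ge\mu n$, we get

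$$H_J\ge\mathbb E\log\binom{2^Jn-b}{m-b}-\beta n\ge Jn\left(\mu-\frac1\beta\right)-\beta n\ge20n.$$

Suppose (8) fails. For large $n$, Lemma 4 gives $\rho_j\le2^{j-J}$ for all $4\le j\le J$. Lemma 5 then yields
$$12n\le H_J-H_3\le n\sum_{i\ge0}\left(2\cdot2^{-i/2}+2\cdot2^{-i}\right)<11n,$$
a contradiction. So (8) holds for every seed. Averaging over the seed and choosing a worst support $\Sigma$ completes the proof. □

## VII. Lower Bound on $R_S^*(\mathcal P)$

**Proposition 2.** *For every $\beta\ge4$,*
$$\liminf_{n\to\infty}nR^*_{\lfloor\beta n\rfloor}(\mathcal P)\ge\alpha_{\mathcal P}+c\Lambda(\beta).$$

*Proof.* Let $M$ use at most $\beta n$ bits. We may assume $R(M,\mathcal P)\le2/n$.

Restrict the alphabet to $[n^4]$. Let $T$ apply a uniformly random permutation of this alphabet, taken from the seed, before passing each draw to $M$. This uses no additional memory, and $R(T,p)\le R(M,\mathcal P)$ for every $p\in\mathcal P$ on $[n^4]$. The law of $T$ given the sample depends only on its *pattern*, the partition of $[n]$ recording which draws are equal.

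Put $G=T-M^{\mathcal P}$, and let $g$ be the conditional mean of $G$ given the pattern. The function $g$ does not depend on $p$. For all the distributions just mentioned, $\|g\|_2\le\|G\|_2=O(n^{-1/2})$, and

$$R(T,p)=R(M^{\mathcal P},p)+\mathbb EG^2+2\,\mathbb E\left[g\,(M^{\mathcal P}-M_0)\right].\tag{10}$$

For each class we find a family with $d_{\mathcal P}(p)\to0$ on which the last term averages to $o(1/n)$. By Lemma 1, some member of that family then satisfies

$$R(M,\mathcal P)\ge\frac{\alpha_{\mathcal P}}n+\mathbb EG^2-o\left(\frac1n\right).\tag{11}$$

Theorem 2 will give $\mathbb EG^2\ge(c\Lambda(\beta)-o(1))/n$ for every member.

**Case 1: $\mathcal P=\mathcal U$.** Let $k_0=\lceil n/x_{\mathcal U}\rceil$ and $\ell=\lfloor n^{3/4}\rfloor$. Take the uniform distributions on $[k]$ for $k_0<k\le k_0+\ell$.

A pattern with $m$ blocks has probability $k(k-1)\cdots(k-m+1)/k^n$. Replacing $k$ by $k-1$ multiplies this by $(k-m)/(ke_k)$, where $e_k=(1-1/k)^n$. Since $\mathbb E_k(k-m)=ke_k$,
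$$\mathbb E_kg-\mathbb E_{k-1}g=\frac{\mathbb E_k[g\,(m-\mathbb E_km)]}{ke_k}=O\left(\frac1n\right).$$
By (4), with $x=n/k$,
$$\mathbb E_k\left[g\,(M^{\mathcal U}-M_0)\right]=\frac{e_k}x\left(x+\frac1{\zeta(x)}\right)(\mathbb E_kg-\mathbb E_{k-1}g)+O(n^{-3/2}).$$
The coefficient converges to a constant, uniformly over the family. Replacing it by that constant costs $o(1/n)$. The average over $k$ then telescopes and is $O(n^{-1/2}/\ell)=o(1/n)$. This proves (11).

For a given $k$ in the family, consider the counter
$$\hat F=n\mu(x)+n\zeta(x)(T-e^{-x}).$$
Taylor's theorem and (2) give $\|\hat F-m-n\zeta(x)G\|_2=O(1)$. The law of $\hat F-m$ is the same for all supports of size $k$ in $[n^2]$. Since $x\to x_{\mathcal U}\in(1/2,1)$, Theorem 2 gives the required bound on $\mathbb EG^2$.

**Case 2: $\mathcal P=\Delta$.** Let $k=\lceil n/x_\Delta\rceil$ and $w=n^{-1/4}$. For $\varepsilon\in[w,2w]$, spread mass $1-\varepsilon$ evenly over $[k]$ and mass $\varepsilon$ evenly over $[n^4]\setminus[k]$. This family has $d_\Delta(p)\to0$.

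Call a draw outside $[k]$ *rare*. Rare draws collide with probability $O(n^{-2})$, and the observed rare symbols have total mass $O(n^{-3})$. At a cost of $O(n^{-2})$ in each term of (10), we may therefore treat all rare draws as distinct and take
$$M_0=\varepsilon+(1-\varepsilon)(1-m'/k),$$
where $m'$ is the number of symbols of $[k]$ observed. Let $\nu\sim\operatorname{Bin}(n,\varepsilon)$ be the number of rare draws.

Fix $t$ and condition on the other draws, whose missing mass we denote by $M_0^{(t)}$. The draw $X_t$ is a singleton with probability $M_0^{(t)}$, and it is rare with probability $\varepsilon$. Both events produce the same pattern, and on the second, $M_0=M_0^{(t)}$. Hence
$$\mathbb E\left[g\,\mathbb I\{X_t\text{ is a singleton}\}\right]=\varepsilon^{-1}\,\mathbb E\left[g\,M_0\,\mathbb I\{X_t\text{ is rare}\}\right].$$
Summing over $t$ gives
$$\mathbb E\left[g\,(M^\Delta-M_0)\right]=\frac1n\,\mathbb E\left[g\,(1-\varepsilon)M_0\,s\right],\qquad s=\frac{\nu-n\varepsilon}{\varepsilon(1-\varepsilon)}.$$

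Here $s$ is the score for $\varepsilon$, so $\mathbb E[gs]=\frac d{d\varepsilon}\mathbb Eg$. Also $\|s\|_4=O(\sqrt{n/w})$. Since $\mathbb EM_0=e^{-x_\Delta}+O(w)$ and (2) applies to $m'$, we have $\|(1-\varepsilon)M_0-e^{-x_\Delta}\|_4=O(w)$. Hölder's inequality yields
$$\mathbb E\left[g\,(M^\Delta-M_0)\right]=\frac{e^{-x_\Delta}}n\,\frac d{d\varepsilon}\mathbb Eg+O\left(\frac{\sqrt w}n\right).$$
The first term averages over $[w,2w]$ to $O(n^{-3/2}/w)=o(1/n)$. This proves (11).

With probability tending to one, $\nu\le3wn$. Condition on any such set of rare positions. The remaining $n'=n-\nu$ draws are independent and uniform on $k$ symbols, and $n'\le k\le2n'$ for large $n$.

Define a counter on streams of length $n'$ as follows. It runs $T$, inserts the symbol $n^2+t$ at each rare position $t$, and outputs $nT-\nu$. It uses at most $(\beta+1)n'$ bits. On every support of size $k$ in $[(n')^2]$, its error in counting the singletons of its input has the conditional law of $nG$. Since $n'/k\to x_\Delta$ uniformly, Theorem 2 with $\beta+1$ gives $\mathbb EG^2\ge(c\Lambda(\beta)-o(1))/n$. □

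*Proof of Theorem 1.* The memory term in the theorem is a constant multiple of $\Lambda(S/n)/n$. It suffices to prove both bounds, up to $o(1/n)$, along every sequence $S=S_n$. Passing to a subsequence, assume $S/n\to b\in[0,\infty]$.

For the lower bound, Lemma 2 supplies an absolute $b_0>0$ such that $nR_S^*(\mathcal P)\ge1+cn/S$ whenever $S\le b_0n$. This covers $b<b_0$. For $b_0\le b<\infty$, apply Proposition 2 with $\beta=\max\{4,b+1\}$, noting that $\Lambda(\beta)\ge c\Lambda(b)$. For $b=\infty$, use (1).

For the upper bound, Lemma 2 covers $b\le\beta_0+1$. For larger finite $b$, apply Proposition 1 with $\beta=b-1$, noting that $\Lambda(b-1)\le C\Lambda(b)$. For $b=\infty$, apply it with arbitrarily large $\beta$. □
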